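# Long Sequences Cost Only a Logarithm: Tight Sample Complexity of Non-Leaky Integrate-and-Fire Networks in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking neural networks (SNNs) are candidates for low-power sequence modeling, so it matters how much data they need as sequences lengthen. For feedforward non-leaky integrate-and-fire (nLIF) networks with positive weights, Fishell and Honnuraiah gave a sample-complexity bound that is quadratic in the sequence length $S$. We show that the true dependence is logarithmic, and we determine the dependence on network size as well. On long sequences, networks with $W$ synapses, depth $L$ and at most $S$ spikes per neuron have worst-case sample complexity $\Theta(WL\log S)$. The upper bound allows weights of any sign and size and trainable delays. The lower bound needs only bounded positive weights. If the labels have a fixed timing margin, the sample complexity of excitatory networks drops to $\Theta(W\log S)$, and a single inhibitory synapse restores the factor $L$. Finally, the logarithm depends on the reset being instantaneous: with an absolute refractory period, three neurons already have VC dimension $\Theta(S)$.

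## Introduction

Biological neurons communicate through the timing of brief pulses. SNNs adopt this mechanism, and its sparsity makes them attractive for processing long streams at low energy cost. Their usefulness also depends on a statistical question: how many examples are needed to learn from sequences of length $S$? For norm-bounded self-attention, the number grows logarithmically in $S$ [1]. For recurrent networks it can grow linearly [2].

Fishell and Honnuraiah [3] posed this question for nLIF networks in continuous time. Starting from the local Lipschitz estimates of Dold and Petersen [4], they assume positive weights and a threshold margin, and estimate the Lipschitz constant on sequences by $O(L_{\rm global}^S)$, where $L_{\rm global}$ is the constant for one token. Their main result, Theorem 2.3, is the bound $O(DS^2\log L_{\rm global})$ for tokens of dimension $D$. With a constant cap on the spikes of each neuron they obtain a linear bound. They give no matching lower bounds.

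Other capacity results leave the rate open. Maass and Schmitt [5] and Schmitt [6] bound the VC dimension under single-spike coding. Neuman, Dold and Petersen [7] show that single-spike networks with positive weights and linear responses have log covering numbers that are only logarithmic in depth. Multi-spike networks can be converted into single-spike ones [8], but each synapse then has up to $S^2$ copies, so counting parameters again gives a quadratic bound. Zador and Pearlmutter [9] find logarithmic dependence on input bandwidth for one leaky unit. Zhang and Zhou [10] give Rademacher upper bounds in terms of weight norms, architecture and duration. Recent counts of causal pieces [11, 12] concern the input space of single-spike networks with fixed weights.

We determine the sample complexity of the model in [3] up to constant factors. For $S\ge W^2$ and fixed accuracy and confidence, Theorem 2.6 gives the following rates.

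| Weights | No margin | Fixed timing margin |
|---|---|---|
| nonnegative | $\Theta(WL\log S)$ | $\Theta(W\log S)$ |
| arbitrary | $\Theta(WL\log S)$ | $\Theta(WL\log S)$ |

The upper bounds rest on the fact that all spikes of an nLIF neuron are level crossings of one function. Neither timing errors nor algebraic degrees then compound from spike to spike. For the lower bound in depth, we construct a circuit of twelve excitatory synapses that uses $q$ tokens to do the work of a layer of width $q$.

## Results

## 1 Spike Times in the Non-Leaky Integrate-&-Fire Model

An **architecture** is a directed acyclic graph whose sources are input channels and whose other vertices are neurons. It has at most $W$ edges, called synapses, and its paths have length at most $L\le W$. The **level** of a neuron is the length of the longest path ending at it. Each synapse $e$ has a trainable weight $w_e\in\mathbb R$ and a trainable delay $d_e\ge0$. A network is **excitatory** if all its weights are nonnegative.

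We measure time in units of the synaptic time constant. Positive thresholds can be absorbed into the weights, so every neuron starts at $0$, fires at $1$ and is instantly reset to $0$. Let $t_{e,i}$ be the arrival time, delay included, of the $i$-th spike on an incoming synapse $e$. The **free potential** of the neuron is its potential without resets:

$$U(t)=\sum_{e,i}w_e\,\bigl(1-e^{t_{e,i}-t}\bigr)_+ .\tag{1}$$

We use the encoder and the first-spike decision rule of [3]. Fix $0<T\le\Delta$. For $s=1,\dots,S$, token $s$ places one spike on each channel, anywhere in $[(s-1)\Delta,(s-1)\Delta+T]$. Two output neurons are observed until time $H=S\Delta+L$. If their first spike times are $t_+,t_-\in(0,\infty]$, the score of the input $x$ is

$$f(x)=\min(t_-,H)-\min(t_+,H).$$

The label is $+1$ if $f(x)>0$ and $-1$ otherwise.

Each neuron falls silent after $K$ spikes. The setting of [3], with at most one spike per neuron per token, is covered by $K=S$. Our upper bounds allow any $K\ge1$, and we write $N=K+S$. Implied constants depend only on $\Delta$ and $T$ unless stated otherwise.

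Following Mostafa [13], we often describe a time $t$ by $z=e^t$. The **causal set** of a spike consists of the arrivals at its neuron that strictly precede it. The next lemma combines the level-crossing observation of [8] with the spike-time formula of [4, 13].

**Lemma 1.1 (Level Crossings).** *For $k\le K$, the $k$-th spike of a neuron occurs when $U$ first reaches $k$. If its causal set is $C$, it occurs at*

$$z=\frac1\mu\sum_{(e,i)\in C}w_ez_{e,i},\qquad\text{where}\quad \mu=\sum_{(e,i)\in C}w_e-k>0.\tag{2}$$

*Proof.* Since $U$ is continuous, each reset subtracts exactly $1$. After $k-1$ spikes the membrane potential is $U-(k-1)$, which gives the first claim by induction. Just before the spike, $U=A-B/z$ with $A=\sum_Cw_e$ and $B=\sum_Cw_ez_{e,i}$. This function reaches $k$ from below, so $B>0$ and $A-k=B/z>0$. □

We call $\mu$ the **excess** of the spike.

## 2 Sample Complexity of nLIF Networks

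A family of networks **$\gamma$-shatters** a set of inputs if, for every labeling $y$ of the set, some member has $y(x)f(x)>\gamma$ throughout the set.

The **sample complexity** $M(\varepsilon,\delta)$ of an architecture is the least number of examples from which some learner attains error at most $\varepsilon$ with probability at least $1-\delta$, for every distribution labeled by a network with that architecture. The learner may output any classifier. The sample complexity **with margin $\gamma$** considers only distributions on which the labeling network has $yf(x)>\gamma$ almost surely. The standard results we use are stated in Appendix A.

### 2.1 Covering Number of Excitatory Networks

Order-preserving maps that commute with translations are nonexpansive [14]. This principle replaces the exponential Lipschitz estimate of [3] by the constant $1$.

**Theorem 2.1 (Global Lipschitz Bound).** *If every input spike of an excitatory network moves by at most $\eta$, then every neuron fires the same number of spikes, and each of them moves by at most $\eta$.*

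*Proof.* Suppose that the arrivals at a neuron move by at most $\eta$, changing $U$ into $U'$. Every term of (1) is nondecreasing, so $U(t-\eta)\le U'(t)\le U(t+\eta)$. Apply Lemma 1.1 and induct on the level. □

Spike times can still be very sensitive to the weights. We therefore build a cover by rounding spike times, which needs no bound on the weights or on the excess.

**Theorem 2.2 (Covering Number).** *Fix an architecture and $\gamma>0$, and let $G=\lceil 2LH/\gamma\rceil$. There is a class $\widehat{\mathcal F}$ with the following properties.*

1. *The score of every excitatory network is within $\gamma$ of some $\hat f\in\widehat{\mathcal F}$, uniformly over inputs.*
2. *On any $m$ inputs, $\widehat{\mathcal F}$ takes at most $(mNG+1)^{2W}$ vectors of values.*

*Hence the empirical $\ell_\infty$ covering number at radius $\gamma$ is at most $(mNG+1)^{2W}$, and the classifiers $\mathbf 1[\hat f>0]$ have VC dimension $O(W\log(WNG))$.*

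*Proof.* Put $\eta=H/G$ and define a rounded network as follows. Each delay $d_e$ is replaced by $\min(d_e,H)$, rounded up to a multiple of $\eta$. A neuron emits its $k$-th spike, for $k\le K$, at the first point of $\{\eta,2\eta,\dots,H\}$ at which its free potential $\widehat U$ is at least $k$. Several spikes may coincide. Let $\widehat{\mathcal F}$ consist of the scores of the rounded excitatory networks.

Truncate all spike and arrival times at $H$, and give missing spikes the time $H$. This changes no potential on $[0,H]$. We claim that rounding delays each spike at level $\ell$ by an amount in $[0,2\ell\eta]$.

By induction, the arrivals at level $\ell$ are delayed by amounts in $[0,\rho]$, where $\rho=(2\ell-1)\eta$. Thus $\widehat U\le U$ on $[0,H]$, and no spike is advanced. Also $\widehat U(t+\rho)\ge U(t)$ whenever $t+\rho\le H$, and $\widehat U$ is nondecreasing. A true spike at $t\le H-\rho-\eta$ therefore has its rounded counterpart by time $t+\rho+\eta$. For later spikes, truncation gives the same bound. This proves the claim, and so $|f-\hat f|\le2L\eta\le\gamma$.

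Now fix $m$ inputs and one of the at most $(G+1)^W$ vectors of rounded delays. Process the neurons in topological order. Suppose that the rounded trains of all earlier neurons are fixed on all $m$ inputs, and consider a neuron with $n$ incoming synapses. Its trains are determined by at most $mNG$ conditions $\widehat U(i\eta)\ge k$. Each is a linear inequality in its $n$ weights, so Fact A.1 leaves at most $(mNG+1)^n$ possibilities. Multiplying over neurons and delays proves the second property. Shattering $m$ inputs requires $2^m\le(mNG+1)^{2W}$, which gives the VC bound. □

### 2.2 VC Dimension with Arbitrary Weights

With inhibition, spikes can jump or disappear. We handle this by partitioning parameter space level by level, as Bartlett, Maiorov and Meir did for piecewise polynomial networks [15, 16]. As in [12], we first fix the order of arrivals and then locate the crossings.

**Theorem 2.3 (Upper Bound).** *For every architecture, the classifiers obtained from arbitrary weights and delays have VC dimension $O(WL\log(WN))$.*

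*Proof.* Use the $2W$ parameters $w_e$ and $a_e=e^{d_e}$, and fix $m$ inputs. We construct successively finer partitions of parameter space. On each cell of the $\ell$-th partition, for each input, every neuron of level at most $\ell$ has a fixed number of spikes with fixed causal sets. For $\ell=0$, one cell suffices.

*Degrees.* Fix such a cell and one input. Let $Q$ be the product of the excesses of all spikes of neurons of level at most $\ell$. It is positive on the cell and is a product of at most $WN$ affine functions of the parameters.

Expand (2) recursively down to the inputs. A spike coordinate $z$ becomes a sum over chains of spikes along paths of the graph. Each term is an input constant times at most $L$ factors $w_ea_e/\mu$. The excesses in one term belong to distinct spikes, so they occur as separate factors of $Q$. Hence $Qz$ is a polynomial of degree at most $WN+L$ on the cell.

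*Ordering the arrivals.* Refine the cell by the signs of all differences between arrivals at a common neuron of level $\ell+1$. After multiplication by $Q$, these are at most $m(WN)^2$ polynomials. The order of arrivals, including ties, is now fixed.

*Locating the spikes.* Let $y_1<\dots<y_r$ be the distinct arrival coordinates at such a neuron. Let $A_p$ and $B_p$ be the sums of $w_e$ and of $w_ez_{e,i}$ over arrivals up to and including $y_p$. On $[y_p,y_{p+1}]$ the function $U=A_p-B_p/z$ is monotone. The $k$-th spike therefore lies in $(y_p,y_{p+1}]$ for the least $p<r$ with

$$(A_p-k)\,y_{p+1}-B_p\ge0 .$$

If there is no such $p$, the spike exists exactly when $A_r>k$, and it then follows $y_r$. Refining by these at most $m(WN)^2$ signs, again after multiplication by $Q$, fixes all spike counts and causal sets at level $\ell+1$.

After level $L$, one more refinement compares the output spikes with each other and with $e^H$. This fixes all $m$ labels.

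There are $2L+1$ refinements. Within a cell, each uses at most $2m(WN)^2$ polynomials of degree at most $WN+L+2\le4WN$. By Fact A.2, the number of labelings is at most

$$\bigl(87\,mW^2N^3\bigr)^{2W(2L+1)} .$$

This can reach $2^m$ only if $m=O(WL\log(WN))$. □

The spike budget can be replaced by a weight bound. If the absolute incoming weights of every neuron sum to at most $B\ge1$, no neuron fires more than $B^LS$ times. The VC dimension is then $O(WL\log(W+S)+WL^2\log B)$, which is still logarithmic in $S$.

### 2.3 Matching Lower Bounds

In this subsection $K=S$, all delays are zero, and $C_0$ is a sufficiently large constant. No neuron in the constructions would fire more than $S$ times even without the budget.

**Lemma 2.1 (Collectors).** *Let $z_1<z_2<\cdots$ be a train of at most $S$ spikes, of which $m$ precede $\zeta$. Suppose that*

$$\Phi=\sum_{i\le m}(1-z_i/\zeta)\ge S/2 .$$

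*Call a neuron with one synapse of weight $1/\Phi$ the **collector at $\zeta$** for this train.*

1. *It fires at $\zeta$ on this train, and at most once on any train of at most $S$ spikes.*
2. *If $\zeta$ is not one of the $z_i$, then on any train $z'$ whose first $m$ spikes are sufficiently close to those of $z$, and whose other spikes stay a fixed distance after $\zeta$, it fires at $\sum_{i\le m}z_i'/(m-\Phi)$.*
3. *The hypothesis holds for large $S$ if $m\ge3S/4-O(1)$ and the spikes are separated in time by a positive constant.*

*Proof.* The free potential equals $1$ at $\zeta$ and is always below $S/\Phi\le2$. Part 2 is (2). In part 3, the sum $\sum_{i\le m}z_i/\zeta$ is bounded by a geometric series, so $\Phi=m-O(1)$. □

The weight of a collector selects a position in the sequence, and so it can store about $\log S$ bits.

**Theorem 2.4 (Lower Bound with a Margin).** *If $W\ge C_0$ and $S\ge W^2$, then excitatory networks with a common architecture of depth three, with two channels and at most $W$ synapses, $(T/8)$-shatter $\Omega(W\log S)$ inputs.*

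*Proof.* Call a spike *early* or *late* if it is at the beginning or the end of its token window. Let $\Phi(t)$ be the free potential produced with unit weight by the all-late train. Its slope is at least $e^{-\Delta}$ on $[T,S\Delta+T]$. Choose a constant integer $r\ge1$ such that

$$E:=\frac{e^{-(r-1)\Delta}}{1-e^{-\Delta}}<\frac{Te^{-\Delta}}4 .$$

Form disjoint blocks of $r$ consecutive tokens among the last $\lfloor S/4\rfloor$ tokens. On the first channel, each block will be entirely early or entirely late, and all other tokens will be late. Let $\Phi_x$ be the unit-weight potential of this channel.

Consider a block ending with token $s$. Put $p=s\Delta$ and let $t\in[p-T,p]$. Later tokens contribute nothing to $\Phi_x(t)$, $\Phi(t)$ or $\Phi(t+T)$. In each of these three sums, the tokens before the block contribute a total in $[s-r-E,\,s-r]$. Thus $\Phi_x(t)$ is within $E$ of $\Phi(t)$ if the block is late, and within $E$ of $\Phi(t+T)$ if it is early. The collector with weight $1/\Phi(p)$ therefore fires after $p-T/4$ in the first case and before $p-3T/4$ in the second.

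A neuron with a single weight $w\in(1,2]$ relays one spike after time $\ln(w/(w-1))$, which can be any number at least $\ln2$. Put $t^*=S\Delta+1$, and follow the collector by a relay that takes time $t^*-p$.

Use $n=\lfloor(W-1)/3\rfloor$ such collectors and relays. Connect every relay to the output $+$ with weight $w_0=1/(1-e^{-T/4})$. If some collector reads an early block, then $t_+<t^*-T/2$. Otherwise $t_+>t^*-T/4$. This output fires at most $nw_0\le S$ times. Let the output $-$ be the collector at time $t^*-3T/8$ on a second, all-late channel. Then $|f|>T/8$, and $f>0$ exactly when some collector reads an early block.

Give each collector its own $2^b$ blocks, indexed by $\{0,1\}^b$, where

$$b=\Bigl\lfloor\log_2\frac{\lfloor S/4\rfloor}{rn}\Bigr\rfloor=\Omega(\log S).$$

In input $(i,j)$, the early blocks are those of collector $i$ whose index has $j$-th bit $1$. To realize a labeling of these $nb$ inputs, let collector $i$ read the block indexed by the labels of $(i,1),\dots,(i,b)$. □

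To gain the factor $L$ we use bit extraction [5, 15, 16] through iterates of the tent map $\Lambda(u)=1-2|u|$, as in [17]. Singh, Montúfar and Kutyniok [11] fold relative spike times with positive weights in a single-spike model. Here a circuit of constant size performs many folds, and the input chooses how many.

Shift the time origin so that the midpoint of token window $k$ is at $z=\lambda^k$, where $\lambda=e^\Delta$. This increases all times, so it suffices to check the horizon after the shift. A channel is **regular** if it spikes at $\lambda,\dots,\lambda^S$. Every sufficiently small perturbation of a regular channel is a valid input.

Weights and inputs will depend on a parameter $\xi\downarrow0$, with $W,L,S$ fixed. Consider two neurons that fire at most once on every input. They **carry $u$ near $\zeta$ at scale $\sigma$**, where $\sigma=\sigma(\xi)>0$ tends to $0$, if their spike coordinates $g,h$ satisfy

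$$g,h\to\zeta,\qquad (g-h)/\sigma\to u .$$

**Lemma 2.2 (Programmable Stages).** *Let $J\ge1$ and $q=2\cdot4^J$, and suppose that a pair carries $u\in[-1,1]$ near $\zeta$. In either case below, one can attach a circuit with weights in $(0,2]$ and new input channels such that, for each $j\in\{0,\dots,J\}$, some setting of the new channels makes a new pair carry $\Lambda^j(u)$ near $\zeta'$.*

*(a) If $\zeta>\lambda^S$, the circuit has depth $2$ and $6q+4$ synapses, and $\zeta<\zeta'\le3\zeta$.*

*(b) There is a constant $r_0$ for which the following holds. If $S$ is large and $\zeta\le\lambda^a$ for an integer $a$ with $3S/4\le a\le S-q-r_0-1$, the circuit has depth $3$ and $12$ synapses, and $\zeta'=\lambda^{a+q+r_0+1}$.*

*The weights, $\zeta'$ and the new scale depend on neither $u$ nor $j$. The channel setting does not depend on $u$. No new neuron can fire more than $S$ times.*

The proof is in Appendix B.

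**Theorem 2.5 (Lower Bound in Depth).** *Let $L\ge6$, $W\ge C_0L$ and $S\ge1$. There is an architecture of depth at most $L-2$, with at most $W-4$ synapses, whose networks with weights in $(0,2]$ $0$-shatter*

$$\Omega\Bigl(WL\log\frac{W+S}{L}\Bigr)$$

*inputs. In the shattering networks, on these inputs, each output fires exactly once and does so before time $H-4$.*

*Proof.* Put $n=\lfloor W/2\rfloor$ and $R=\lfloor L/3\rfloor-1$. Let $J$ be the largest integer with $q=2\cdot4^J\le\max(W,S)/(8L)$. For large $C_0$ we have $J\ge1$ and $J=\Omega(\log((W+S)/L))$.

If $W\ge S$, set $\zeta=2\lambda^S$ and use stages of type (a). Otherwise set $\zeta=\lambda^{\lceil3S/4\rceil-1/2}$ and use stages of type (b). In the second case $S>C_0L$, so $R(q+r_0+1)\le S/4-1$ and there are enough tokens for $R$ stages.

*Storing numbers.* Let $x_1,\dots,x_n\in(0,1)$. The second neuron of the initial pair is the collector at $\zeta$ on a regular channel, with $m$ and $\Phi$ as in Lemma 2.1. The first neuron has weight $x_i/(n\Phi)$ from the $i$-th of $n$ address channels, and weight $(1-\sum_ix_i/n)/\Phi$ from the regular channel. Its weights sum to $1/\Phi$, so it too fires at most once.

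To select $i$, keep all address channels regular, except that the first spike of channel $i$ moves to $\lambda+\xi$. By (2),

$$h=\zeta,\qquad g=\zeta+\frac{x_i\,\xi}{n(m-\Phi)} .$$

The pair thus carries $x_i$, at a scale that depends on neither $i$ nor the stored numbers.

*Reading bits.* Attach $R$ stages in series, and let the neurons of the last pair be the outputs $-$ and $+$, in that order. For $1\le k\le RJ$, write $k=j_1+\dots+j_R$ with $0\le j_\ell\le J$. Input $(i,k)$ selects address $i$ and sets stage $\ell$ to apply $\Lambda^{j_\ell}$. The outputs then carry $\Lambda^k(x_i)$.

The map $\Lambda$ sends each of $(-1,0)$ and $(0,1)$ onto $(-1,1)$. By choosing preimages backwards, we find $x_i\in(0,1)$ for which $\Lambda(x_i),\dots,\Lambda^{RJ}(x_i)$ have any prescribed nonzero signs. There are finitely many labelings and inputs, so one sufficiently small $\xi$ works for all of them. Hence $nRJ$ inputs are shattered.

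The depth is at most $1+3R\le L-2$. The number of synapses is $n+2+R(6q+4)$ or $n+2+12R$, according to the type of stage, and in each case it is at most $W-4$. The output times converge to at most $S\Delta+\ln2+R\ln3<H-4$. □

These networks meet the assumptions of [3]. Their weights are positive and all their neurons fire. Their excesses take finitely many positive values, so they are bounded below by a positive number depending on $W,L,S$.

### 2.4 The Sample Complexity

**Theorem 2.6 (Main Theorem).** *Let $K=S$, $L\ge6$ and $W\ge C_0L$.*

*(i) For every $S\ge1$, the largest VC dimension of an architecture with at most $W$ synapses and depth at most $L$ is*

$$\Omega\Bigl(WL\log\frac{W+S}L\Bigr)\qquad\text{and}\qquad O\bigl(WL\log(W+S)\bigr),$$

*both for excitatory and for arbitrary weights. In particular, it is $\Theta(WL\log(W+S))$ whenever $L\le(W+S)^{0.99}$.*

*(ii) Let $S\ge W^2$, $1/S\le\gamma\le\min(1,T/8)$, $\varepsilon\le1/8$ and $\delta\le1/100$. The largest sample complexity of such an architecture is*

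$$M(\varepsilon,\delta)=\Theta\Bigl(\frac{d+\log(1/\delta)}{\varepsilon}\Bigr).$$

*Here $d=W\log S$ for excitatory networks with margin $\gamma$. For excitatory networks without a margin, and for arbitrary networks with or without margin $\gamma$, $d=WL\log S$.*

*Proof.* Part (i) combines Theorems 2.3 and 2.5. Together with Fact A.4, it gives both cases of (ii) without a margin, and the upper bound for arbitrary weights with a margin.

If an excitatory network labels a distribution with margin $\gamma$, its rounded network from Theorem 2.2 gives the same labels. Since $G\le S^{O(1)}$, the rounded classifiers have VC dimension $O(W\log S)$. Applying Fact A.4 to them gives the remaining upper bound.

Every labeling of a $\gamma$-shattered set is realized with margin $\gamma$. The two lower bounds with a margin therefore follow from Fact A.4, using Theorem 2.4 for excitatory weights and Lemma 3.1 below for arbitrary weights. □

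The prefactor $D$ in [3] counts input coordinates. Theorem 2.4 uses only two channels, so a bound logarithmic in $S$ has to count synapses instead.

## 3 Implications for Biological Mechanisms

### 3.1 Absolute Refractoriness Makes the Growth Linear

Lemma 3.1 of [3] retains the quadratic bound in the presence of a refractory period. We consider the usual absolute form, in which the potential is held at $0$ for a time $r$ after each spike while the synaptic currents continue to evolve. After a spike at $t$, the next one occurs at the first $t'>t+r$ with $U(t')-U(t+r)=1$. Lemma 1.1 then fails, and a single neuron can iterate a map, as the recurrent networks of [2] do.

**Theorem 3.1 (Refractory Networks).** *Fix $0<r<\Delta$ and let $K=S$. Every fixed architecture has VC dimension $O(S)$, with a constant depending on the architecture. With signed weights, an architecture with three neurons and $19$ synapses has VC dimension at least $S-O(1)$.*

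*Proof.* For the upper bound, simulate the neurons in topological order in the coordinate $z$. Merging the incoming trains of a neuron takes $O(S)$ comparisons. Between arrivals we have $U=A-B/z$, so each arrival, spike and end of a refractory period takes $O(1)$ arithmetic operations and comparisons. There are $O(S)$ such events, and Fact A.3 applies.

For the lower bound, use the shifted time of Section 2.3. Put $\kappa=\lambda e^{-r}>1$ and $w=\kappa/(\kappa-1)$. The *phase* relative to token $k$ is $\psi=\lambda^k/z$, which decreases with time. A *group* is a set of channels whose weights sum to zero. On any token, the input can make a group inactive by letting its spikes coincide.

*Background drive.* One neuron receives a regular channel with weight $w$, together with several groups. The first group has two channels and is inactive on token $1$. On each token $k\ge2$, it spikes at two fixed phases in $(1,\min(e^r,e^{T/2}))$. Its weights are chosen so that $\sum_ew_ez_e=-w\lambda^{k-1}$ over these two spikes. From then until the first arrival of the next token,

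$$U=w(k-1)+w(1-\psi)_+ .$$

*Applying a map.* Let $F:[-1,1]\to[-1,1]$ be continuous and piecewise linear, and let $\sigma>0$ be small. Define

$$E(1+\sigma u)=-w\sigma\bigl[(-u)_++F(u)/\kappa\bigr]\qquad(|u|\le1).$$

Extend $E$ linearly to $0$ at $|u|=2$, and by $0$ beyond. Then $E(\psi)=\sum_ew_e(1-\psi/\psi_e)_+$ for suitable coefficients, where $\psi_e$ runs over the breakpoints. Evaluating at $\psi=0$ gives $\sum_ew_e=0$. So a group spiking at the phases $\psi_e$ adds exactly $E$ to $U$.

Suppose that this group is active on token $k$, and that a refractory period ends at phase $\psi=1+\sigma u$ of that token, with $|u|\le1$. The first group has then arrived during the refractory period. The potential changes by only $O(\sigma)$ on the support of $E$, so no spike occurs there. The next spike has phase $\psi'$ with

$$w(1-\psi')-w(1-\psi)_+-E(\psi)=1,\qquad\text{that is,}\qquad\kappa\psi'=1+\sigma F(u).$$

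For small $\sigma$, this spike precedes all arrivals of token $k+1$. Its refractory period ends at phase $\kappa\psi'$ of that token.

Install one group for $F(u)=\min(1,3-4|u|)$ and one for the identity. They need seven and five channels, respectively. The $k$-th spike is then at $\kappa\lambda^k/(1+\sigma u_k)$, and for $k\ge2$, token $k$ chooses between $u_k=F(u_{k-1})$ and $u_k=u_{k-1}$.

*Storing a number.* A last group has two channels with weights $\pm\nu$. On token $1$ they spike at $\lambda+\sigma$ and $\lambda$. On token $2$ they spike during the refractory period, next to the first group, with the opposite offset $-\sigma$. This cancels their effect on $U$, and afterwards they are inactive. The first spike of the neuron is at $(w\lambda+\nu\sigma)/(w-1)$. The bounded weight $\nu=-w\lambda u_1/(1+\sigma u_1)$ therefore realizes any $u_1\in[-1,1]$.

*Readout.* The map $F$ sends each of $[-1,-\frac12]$ and $[\frac12,1]$ onto $[-1,1]$. We can thus choose $u_1$ so that $u_1,F(u_1),\dots,F^{S-1}(u_1)$ have prescribed signs and absolute values at least $\frac12$. Input $j$ applies $F$ on tokens $2,\dots,j$ and the identity afterwards.

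Let the output $-$ be the collector at $\lambda^S$ on the regular channel. Let the output $+$ read the neuron above, as the collector at $\lambda^S$ for the limiting train $(\kappa\lambda^k)_k$. It fires at

$$\lambda^S-c\,\sigma\sum_{k<S}\lambda^ku_k+O(\sigma^2),\qquad c>0,$$

as $\sigma\to0$ with $S$ fixed. The sum has the sign of $F^{j-1}(u_1)$ whenever $j<S$ and $\lambda^{S-1}/2>\lambda^j/(\lambda-1)$. For small $\sigma$, this shatters $S-O(1)$ inputs. The number of synapses is $1+2+7+5+2+2=19$. □

### 3.2 Inhibition and Spike Caps

We return to instantaneous resets. In [3], a hard cap on spike counts, enforced by inhibition, is proposed as a way to reduce the growth from quadratic to linear. Theorem 2.3 gives logarithmic growth for every cap $K\le S$. No cap removes the logarithm, since the proof of Theorem 2.4 uses only the first spike of each neuron.

Inhibitory synapses can in fact raise the sample complexity, because they can turn an arbitrarily small time difference into a large one.

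**Lemma 3.1 (One Inhibitory Synapse).** *Under the hypotheses of Theorem 2.5, networks with a common architecture of depth at most $L$ and at most $W$ synapses $1$-shatter $\Omega(WL\log((W+S)/L))$ inputs. One weight is $-1$, and all others lie in $(0,2]$.*

*Proof.* Let $z_+\ne z_-$ be the output spikes in Theorem 2.5. Pass $z_-$ through two successive neurons, each with weight $3/2$. They fire at $3z_-$ and $9z_-$, and the second is the new output $-$. The new output $+$ receives $z_+$ with weight $3/2$ and $3z_-$ with weight $-1$.

If $z_+<z_-$, it fires at $3z_+$, so $f>\ln3>1$. If $z_+>z_-$, its potential is below $1$ until both spikes have arrived. Afterwards $z\ge3z_-$, and

$$U=\frac12+\frac{3z_--\frac32z_+}{z}<\frac12+\frac{3z_-}{2z}\le1 .$$

It therefore never fires, and $f<\ln9-4<-1$. □

## Discussion

In its dependence on sequence length, the sample complexity of nLIF networks matches the logarithmic bounds known for self-attention [1]. Those bounds involve weight norms and ours count synapses, so the comparison concerns only $S$. The quadratic rate of [3] is not attained. Any difficulty that this model has with long-range dependencies needs another explanation, such as what it can represent or how it is trained.

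The roles of depth and timing precision are linked. A deep excitatory network can read about $L\log S$ bits from a weight, but Theorem 2.2 shows that only about $\log S$ bits per weight are visible at a fixed time resolution. One inhibitory synapse makes the rest visible at the output.

**Scope note.** All results concern noiseless feedforward networks without membrane leak and with a common synaptic time constant. The leaky case raised in [3] is not settled here. The lower bounds are worst-case statements over architectures. Theorem 2.5 and Lemma 3.1 use $\Theta(W)$ channels, connections from inputs to deep neurons, and very small internal time differences. When $L$ is nearly as large as $W+S$, the bounds in Theorem 2.6(i) differ by at most a logarithmic factor, as do the bounds of [16] for ReLU networks.

## Conclusion

On long sequences, feedforward nLIF networks have worst-case sample complexity $\Theta(WL\log S)$. For excitatory networks with a timing margin it is $\Theta(W\log S)$. Spike caps do not change the logarithmic dependence on $S$, whereas an absolute refractory period combined with inhibition makes the dependence linear.

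## References

[1] B. L. Edelman, S. Goel, S. Kakade, and C. Zhang, "Inductive biases and variable creation in self-attention mechanisms," *ICML*, 2022.

[2] P. Koiran and E. D. Sontag, "Vapnik-Chervonenkis dimension of recurrent neural networks," *Discrete Applied Mathematics*, vol. 86, 1998.

[3] W. Fishell and S. Honnuraiah, "SNNs are not Transformers (yet): The architectural problems for SNNs in modeling long-range dependencies," preprint.

[4] D. Dold and P. C. Petersen, "Causal pieces: analysing and improving spiking neural networks piece by piece," arXiv:2504.14015, 2025.

[5] W. Maass and M. Schmitt, "On the complexity of learning for spiking neurons with temporal coding," *Information and Computation*, vol. 153, 1999.

[6] M. Schmitt, "VC dimension bounds for networks of spiking neurons," *ESANN*, 1999.

[7] A. M. Neuman, D. Dold, and P. C. Petersen, "Stable learning using spiking neural networks equipped with affine encoders and decoders," *JMLR*, vol. 26, 2025.

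[8] D. Dold and P. C. Petersen, "Equivalence of approximation by networks of single- and multi-spike neurons," arXiv:2603.13478, 2026.

[9] A. M. Zador and B. A. Pearlmutter, "VC dimension of an integrate-and-fire neuron model," *Neural Computation*, vol. 8, 1996.

[10] S.-Q. Zhang and Z.-H. Zhou, "Generalization bounds of spiking neural networks via Rademacher complexity," arXiv:2605.02927, 2026.

[11] M. Singh, G. Montúfar, and G. Kutyniok, "Polyhedral geometry of time-to-first-spike neural networks," arXiv:2609.11227, 2026.

[12] D. Dold, D. Elbrächter, and P. Petersen, "Upper bounds on the number of causal pieces in spiking neural networks," arXiv:2610.22484, 2026.

[13] H. Mostafa, "Supervised learning based on temporal coding in spiking neural networks," *IEEE Transactions on Neural Networks and Learning Systems*, vol. 29, 2018.

[14] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proceedings of the AMS*, vol. 78, 1980.

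[15] P. L. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Computation*, vol. 10, 1998.

[16] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *JMLR*, vol. 20, 2019.

[17] M. Telgarsky, "Benefits of depth in neural networks," *COLT*, 2016.

[18] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Transactions of the AMS*, vol. 133, 1968.

[19] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

[20] S. Hanneke, "The optimal sample complexity of PAC learning," *JMLR*, vol. 17, 2016.

[21] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant, "A general lower bound on the number of examples needed for learning," *Information and Computation*, vol. 82, 1989.

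## A Standard Results

**Fact A.1 (Hyperplane arrangements).** A list of $s$ non-strict affine inequalities on $\mathbb R^n$ has at most $\sum_{i\le n}\binom si\le(s+1)^n$ patterns of truth values.

**Fact A.2** [18, 19]**.** A list of $s\ge P$ real polynomials of degree at most $d$ in $P$ variables has at most $(8eds/P)^P$ sign patterns in $\{-,0,+\}^s$.

**Fact A.3** [19]**.** Suppose that a classifier with $P$ real parameters can be evaluated from its parameters and real inputs with at most $t$ comparisons and operations $+,-,\times,/$. Then the class has VC dimension $O(Pt)$.

**Fact A.4** [20, 21]**.** Let $\varepsilon\le1/8$, $\delta\le1/100$ and $d\ge2$. A class of VC dimension at most $d$ can be learned in the realizable setting from $O((d+\log(1/\delta))/\varepsilon)$ examples. Learning all labelings of a set of $d$ points, under all distributions on that set, requires $\Omega((d+\log(1/\delta))/\varepsilon)$ examples.

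## B Construction of the Programmable Stages

All limits in this appendix are taken as $\xi\to0$. The constants in error terms may depend on everything except $\xi$.

**Lemma B.1 (Weak Synapses).** *Suppose that the $k$-th spike of an excitatory neuron is at $y$, has constant excess $\mu$, and converges to a point from which all arrivals stay bounded away. Add synapses of weight $b\downarrow0$ that deliver a bounded number of spikes $X_1,X_2,\dots$. Then the $k$-th spike moves to*

$$y-\frac b\mu\sum_i(y-X_i)_++O(b^2).$$

*Proof.* In a fixed neighborhood of the limit, the new free potential satisfies

$$z\,(U(z)-k)=\mu(z-y)+b\sum_i(z-X_i)_+ .$$

The right side is strictly increasing and has a zero $y'=y+O(b)$. Since $U$ is nondecreasing, $y'$ is the $k$-th spike. Replacing $y'$ by $y$ inside the sum changes the last term by $O(b^2)$. □

*Proof of Lemma 2.2.* Let the given pair fire at $g,h$ with scale $\sigma$, and put $b=\sigma^2$. We will show that the input can supply arbitrary fixed reals $\rho_1^\pm,\dots,\rho_q^\pm$, and that the new pair then carries

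$$\sum_{i=1}^q\bigl[(u-\rho_i^+)_+-(u-\rho_i^-)_+\bigr]+c(\rho),\tag{3}$$

where $c(\rho)$ depends on neither $u$ nor $\rho_q^\pm$.

This suffices for the following reason. On $[-1,1]$, the function $\Lambda^j$ has initial slope $2^j$ and $2^j-1$ breakpoints, at each of which the slope changes by $\pm2^{j+1}$. Up to a constant, it is therefore a signed sum of fewer than $2\cdot4^j\le q$ unit ramps $(u-\rho)_+$. Use the indices $i<q$ for these ramps, and set unused offsets to $1$. Then choose $\rho_q^\pm\le-1$. The last term of the sum becomes the constant $\rho_q^--\rho_q^+$, which we choose so that (3) equals $\Lambda^j(u)$.

Write $Z_k=\lambda+\dots+\lambda^k$.

**Type (a).** For each $i\le q$ and each sign, a neuron $X_i^\pm$ receives $h$ with weight $3/2$ and its own new channel with weight $1/(4S)$. That channel is regular, except that its first spike is moved by $6S\sigma\rho_i^\pm$ in the coordinate $z$. All input spikes precede $h$, and together they contribute less than $1/4$ to the potential. By (2), the neuron fires at

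$$X_i^\pm=2h+\frac{Z_S}{3S}+2\sigma\rho_i^\pm .$$

Two neurons $Y^\pm$ receive $g$ with weight $3/2$ and the regular channel with weight $1/(4S)$. With no other input, both would fire at $y=2g+Z_S/(3S)$, with excess $3/4$. Connect every $X_i^-$ to $Y^+$ and every $X_i^+$ to $Y^-$, each with weight $b$. Since $y-X_i^\pm=2\sigma(u-\rho_i^\pm+o(1))$ and $b^2=o(\sigma^3)$, Lemma B.1 gives

$$Y^+-Y^-=\frac{8\sigma^3}{3}\Bigl(\sum_{i=1}^q\bigl[(u-\rho_i^+)_+-(u-\rho_i^-)_+\bigr]+o(1)\Bigr).$$

Thus $(Y^+,Y^-)$ carries (3), with $c=0$, near $\zeta'=2\zeta+Z_S/(3S)\in(\zeta,3\zeta]$.

On every input, all free potentials are below $7/4+qb<2$, so each neuron fires at most once. There are $4q+2(q+2)=6q+4$ synapses.

**Type (b).** Here successive spikes of two neurons replace the $2q$ neurons $X_i^\pm$. Fix a non-integer

$$\mu\in\Bigl(\frac1{\lambda-1},\frac\lambda{\lambda-1}\Bigr),$$

and write $\mu=p+\beta$ with $p=\lfloor\mu\rfloor$ and $0<\beta<1$. Since $\zeta\le\lambda^a$, the ratio $(Z_k+\beta\zeta)/(\mu\lambda^k)$ differs from $\lambda/((\lambda-1)\mu)\in(1,\lambda)$ by at most a constant times $\lambda^{a-k}$. Hence there is an integer $r_0>p$, depending only on $\Delta$, such that

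$$\lambda^k<\frac{Z_k+\beta\zeta}\mu<\lambda^{k+1}\qquad\text{for all }k\ge a+r_0.\tag{4}$$

Put $k_i=a+r_0+i$ for $0\le i\le q+1$. Then $k_{q+1}\le S$.

*First level.* A neuron $X^\pm$ receives $h$ with weight $\beta$ and its own new channel with weight $1$. We specify this channel by the partial sums of its spike coordinates. For $1\le i\le q$, the $k_i$-th partial sum is $Z_{k_i}+\beta\sigma\rho_i^\pm$. All other partial sums are those of a regular channel. Each spike is thus moved by $O(\sigma)$, and the first $k_0$ spikes are not moved.

Set $\rho_0^\pm=\rho_{q+1}^\pm=0$. After input spike $k_i$ and before the next one, the free potential is

$$k_i+\beta-\frac{Z_{k_i}+\beta h+\beta\sigma\rho_i^\pm}{z}.$$

By (4) and monotonicity, spike number $k_i-p$ occurs in this interval, at

$$X_i^\pm=\frac{Z_{k_i}+\beta h+\beta\sigma\rho_i^\pm}{\mu}\qquad(0\le i\le q+1).$$

The trains of $X^+$ and $X^-$ agree up to and including spike number $k_0-p$.

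*Second level.* Two neurons $Y^\pm$ receive $g$ with weight $\beta$ and the regular channel with weight $1$. With no other input, their spike number $k_i-p$ would be at $y_i=(Z_{k_i}+\beta g)/\mu$, with excess $\mu$. Note that

$$y_i-X_i^\pm=\frac{\beta\sigma}\mu\bigl(u-\rho_i^\pm+o(1)\bigr).$$

Connect $X^-$ to $Y^+$ and $X^+$ to $Y^-$ with weight $b$, and let $Y_i^\pm$ be the resulting spike number $k_i-p$. By (4), the spikes of $X^\pm$ before $X_i^\pm$ precede $y_i$, and those after $X_i^\pm$ follow $y_i$. The common initial spikes cancel in the difference, so Lemma B.1 gives, for $1\le i\le q$,

$$Y_i^+-Y_i^-=\frac{\beta\sigma^3}{\mu^2}\Bigl((u-\rho_i^+)_+-(u-\rho_i^-)_++\sum_{1\le l<i}(\rho_l^--\rho_l^+)+o(1)\Bigr).\tag{5}$$

The trains of $Y^+$ and $Y^-$ agree exactly up to spike number $k_0-p$. Indeed, these spikes occur before $\lambda^{k_1}$, and until then the two neurons receive identical input.

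*Third level.* The free potentials of $Y^\pm$ converge uniformly to that of a neuron receiving the regular channel with weight $1$ and a spike at $\zeta$ with weight $\beta$. This limit is strictly increasing once it is positive, so the spikes up to number $k_{q+1}-p$ converge as well. Its time derivative is at most $\lambda/(\lambda-1)+1$, so the limiting spikes are separated in time by a positive constant.

By (4), the point $\zeta'=\lambda^{k_{q+1}}$ lies strictly between the limits of $y_q$ and $y_{q+1}$. It is preceded by $m=k_q-p\ge3S/4$ limiting spikes. Lemma 2.1 therefore provides a collector at $\zeta'$ for the limiting train. Attach one copy to $Y^+$ and one to $Y^-$. Their spikes converge to $\zeta'$, and they differ by exactly

$$\frac1{m-\Phi}\sum_{i=1}^q(Y_i^+-Y_i^-).$$

By (5), this pair carries (3) at scale $\beta\sigma^3/(\mu^2(m-\Phi))$, with

$$c(\rho)=\sum_{l=1}^{q-1}(q-l)(\rho_l^--\rho_l^+).$$

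On every input, the free potentials of $X^\pm$ and $Y^\pm$ are below $S+\beta+bS<S+1$. These neurons therefore fire at most $S$ times, and the collectors fire at most once. The three levels use $4+6+2=12$ synapses, all with weights in $(0,2]$. □
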